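\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lap}{\mathscr{L}}

\title{\bf Zeros and decay of the bias in Gini coefficient estimation for gamma mixture populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how often and how fast the bias of the upward-adjusted sample Gini coefficient can vanish. For i.i.d.\ sampling from any positive population with finite mean, we prove that either the bias is zero at every sample size $n$, or it is eventually of one sign and at least $cn^{-k}$ in modulus, where $c>0$ and $k$ depend on the population. Among gamma mixtures with bounded rates and finite mean, only gamma laws fall in the first case. Conversely, let $k\geqslant1$ be an integer and $Z$ a set of sample sizes with $k+\#Z\leqslant 2m-2$. We construct a mixture of $m$ gamma laws with a common rate, and any given Gini coefficient in $(0,1)$, whose bias vanishes exactly on $Z$ and has exact order $n^{-k}$. The number $2m-2$ is optimal for $m=2,3$. It is also optimal for every $m$ when the shapes lie in a fixed compact interval of length greater than $m-1$ and have sufficiently small variance. We also determine all possible sign sequences of the bias.
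\end{abstract}

\section{Introduction}

The Gini coefficient is the standard summary of income inequality, and it is often computed from small samples. To reduce the resulting bias, \cite{Deltas} multiplied the empirical coefficient by $n/(n-1)$. \cite{Baydil} proved that the adjusted estimator $\widehat G_n$ is exactly unbiased under gamma populations; see also \cite{Shih}.

Heterogeneous incomes are better described by gamma mixtures \citep{CG}. \cite{VSa} computed the bias of $\widehat G_n$ for finite mixtures with a common rate. In the remark that ends Section 4 of their arXiv version, they state that it vanishes only when all shapes coincide, and their simulations show a positive bias that decreases with $n$. Integral formulas for general populations were developed further by \cite{dlP} and \cite{VSb}. For common-rate mixtures, \cite{VSQ} proved that the bias tends to zero and bounded the signed bias from below by Jensen's inequality. \cite{VQ} extended the exact formulas to a large class of indices and observed that their decomposition leaves the sign undetermined. To our knowledge, neither the set of sample sizes at which the bias can vanish nor its fastest possible decay has been determined.

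In this paper, we answer both questions. Write $b_n$ for the bias.
\begin{enumerate}
\item For a positive population with finite mean, either $b_n=0$ for all $n$, or $n^kb_n$ has a nonzero, possibly infinite, limit for some integer $k\geqslant 1$ (Theorem \ref{thm:main}). A gamma mixture with bounded rates and finite mean that has $b_n=0$ for infinitely many $n$ is a gamma law (Theorem \ref{thm:rigid}).
\item No finite set of sample sizes suffices, and no value of $k$ is excluded. Every nonzero polynomial in $1/n$ without constant term is the bias of a finite common-rate gamma mixture, up to a positive factor bounded away from $0$ and $\infty$ (Theorem \ref{thm:construct}). In particular, $m$ components can give exact unbiasedness at any $2m-3$ sample sizes, or a bias of order $n^{-(2m-2)}$.
\item These counts are best possible for $m=2,3$, and for every $m$ among mixtures with shapes in a fixed compact interval and sufficiently small shape variance. In general we prove an upper bound that is quadratic in $m$ (Theorem \ref{thm:upper}).
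\end{enumerate}
Thus the remark of Vila and Saulo, with the number of components unrestricted, is true when unbiasedness is required on an infinite set of sample sizes and false on every finite set.

Several of our tools are classical. The Laplace representation is the one used by \cite{Baydil} and \cite{VSa}. Deriving moments one after another from a regression identity is a standard device in characterization problems \citep{KLR}. Our sign counts are variation-diminishing arguments \citep{Karlin}, and the study of zeros near a family on which a function vanishes identically is in the spirit of \cite{Bautin}.

Section \ref{sec:prelim} contains definitions and basic identities. Section \ref{sec:main} proves the lower bound. Section \ref{sec:construct} constructs the mixtures, and Section \ref{sec:upper} bounds what $m$ components can achieve. Section \ref{sec:example} gives an explicit example, and Section \ref{sec:end} concludes.

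\section{Preliminary results and definitions}\label{sec:prelim}

Throughout, $X_1,X_2,\ldots$ are independent copies of an almost surely positive random variable $X$ with mean $\mu<\infty$ and Laplace transform $\Lap(s)=\E(e^{-sX})$.

\begin{definition}
The Gini coefficient, its estimator and the bias are
\[
G=\frac{\E|X_1-X_2|}{2\mu},\qquad
\widehat G_n=\frac{\sum_{1\leqslant i<j\leqslant n}|X_i-X_j|}{(n-1)\sum_{i=1}^nX_i},\qquad
b_n=\E(\widehat G_n)-G,\quad n\geqslant2 .
\]
\end{definition}

Note that $1-G=\E[\min(X_1,X_2)]/\mu>0$. We write
\[
S=X_1+X_2,\qquad W=|X_1-X_2|-GS=(1-G)S-2\min(X_1,X_2),
\]
and $\Phi(s)=\E(We^{-sS})$. Then $\E(W)=0$ and $|W|\leqslant S$. The latter gives $\int_0^\infty|\Phi(s)|\dd s\leqslant1$.

\begin{lemma}\label{lem:laplace}
For every real $\gamma$ and every $n\geqslant2$,
\[
\E(\widehat G_n)-\gamma=\frac n2\int_0^\infty
\E\big[(|X_1-X_2|-\gamma S)e^{-sS}\big]\Lap^{n-2}(s)\dd s .
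\]
In particular, $b_n=(n/2)\int_0^\infty\Phi(s)\Lap^{n-2}(s)\dd s$.
\end{lemma}
\begin{proof}
Let $S_n=X_1+\dots+X_n$. By exchangeability, $\E(\widehat G_n)=(n/2)\E(|X_1-X_2|/S_n)$ and $1=(n/2)\E(S/S_n)$. Insert $1/S_n=\int_0^\infty e^{-sS_n}\dd s$ and use Fubini's theorem.
\end{proof}

\begin{definition}
Let $\nu$ be a probability measure on $(0,\infty)$ with finite mean. We write $X\sim\mathrm{GM}(\nu)$ if $X$ has density $\int x^{\alpha-1}e^{-x}\,\nu(\mathrm d\alpha)/\Gamma(\alpha)$. If $\nu$ consists of exactly $m$ atoms, we call $X$ an \emph{$m$-component mixture}. By scale invariance, taking the common rate to be $1$ loses no generality.
\end{definition}

Put $\rho(\alpha,\beta)=\E|2B-1|$, where $B\sim\mathrm{Beta}(\alpha,\beta)$. This function is symmetric and smooth on $(0,\infty)^2$. By gamma--beta independence, two independent gamma variables with shapes $\alpha,\beta$ and rate $1$ have mean absolute difference $(\alpha+\beta)\rho(\alpha,\beta)$. The gamma law with shape $a$ has Gini coefficient
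\[
g(a)=\rho(a,a)=\frac{\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(a+1)}=\frac1\pi\,\mathrm B\Big(a+\frac12,\frac12\Big),
\]
which decreases strictly from $g(0)=1$ to $0$. For $a>0$, define
\[
K_a(\alpha,\beta)=(\alpha+\beta)[\rho(\alpha,\beta)-g(a)],\qquad
\kappa_a(\alpha)=K_a(\alpha,a),\qquad
\omega_l=\omega_l(a)=\frac{\Gamma(a+l)}{\Gamma(a)\,l!},
\]
and, for signed measures $\sigma$ and $\sigma'$,
\[
P_a(\sigma,\sigma')(\tau)=\iint K_a(\alpha,\beta)e^{-(\alpha+\beta)\tau}\,\sigma(\mathrm d\alpha)\,\sigma'(\mathrm d\beta).
\]

\begin{proposition}\label{prop:mix}
Let $X\sim\mathrm{GM}(\nu)$, $P=P_a(\nu,\nu)$ and $\ell_\nu(\tau)=\int e^{-\alpha\tau}\nu(\mathrm d\alpha)$. Then
\begin{equation}\label{eq:mix}
\E(\widehat G_n)-g(a)=\frac n2\int_0^\infty P(\tau)\ell_\nu^{\,n-2}(\tau)\dd\tau,
\qquad G-g(a)=\frac{P(0)}{2\mu}.
\end{equation}
If $g(a)=G$, then $\Phi(e^\tau-1)=e^{-\tau}P(\tau)$.
\end{proposition}
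\begin{proof}
Multiplying the $\mathrm{Gamma}(\alpha,1)$ density by $e^{-sx}$ gives $(1+s)^{-\alpha}$ times the gamma density with shape $\alpha$ and rate $1+s$. Hence, for $s=e^\tau-1$, we have $\Lap(s)=\ell_\nu(\tau)$ and $\E[(|X_1-X_2|-g(a)S)e^{-sS}]=e^{-\tau}P(\tau)$. Now apply Lemma \ref{lem:laplace}.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $a>0$.
\begin{enumerate}
\item[(a)] $\sum_{i+j=l}\omega_i\omega_jK_a(a+i,a+j)=0$ for every integer $l\geqslant0$.
\item[(b)] $\kappa_a$ is negative on $(a,a+1)$ and positive on $(0,a)\cup(a+1,\infty)$. Moreover, $\kappa_a'(a)<0<\kappa_a'(a+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(u)=(|2u-1|-g(a))[u(1-u)]^{a-1}$. Then $\int_0^1w=0$ and, by symmetry, $\int_0^1uw(u)\dd u=0$. The sum in (a) equals
\[
\frac{\Gamma(2a+l+1)}{\Gamma^2(a)}\int_0^1w(u)\sum_{i+j=l}\frac{u^i(1-u)^j}{i!\,j!}\dd u,
\]
which is zero by the binomial theorem.

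For (b) we use the cut argument of \cite{KN}. The function $w$ is negative between the points $u_\pm=(1\pm g(a))/2$ and positive outside them. A strictly convex function $\varphi$, minus its chord through $u_\pm$, has the same signs. Hence $\int w\varphi>0$ whenever $w\varphi$ is integrable. Since
\[
\kappa_a(\alpha)=\frac{\alpha+a}{\mathrm B(\alpha,a)}\int_0^1w(u)u^{\alpha-a}\dd u,
\]
the claims follow from the strict convexity or concavity of $u^{\alpha-a}$, $\log u$ and $u\log u$.
\end{proof}

\section{The main result}\label{sec:main}

Suppose that $\E(X^j)<\infty$ for some integer $j\geqslant1$. We have
\begin{equation}\label{eq:min}
0\leqslant\min(X_1,X_2)S^j\leqslant2X_1X_2S^{j-1},
\end{equation}
and the right side is integrable because it has degree $j$ in each variable. Therefore
\[
c_j=\E(WS^j)=(1-G)\E(S^{j+1})-2\E[\min(X_1,X_2)S^j]
\]
is well defined in $(-\infty,+\infty]$. It is finite if and only if $\E(X^{j+1})<\infty$. In particular, $c_j=0$ implies that $c_{j+1}$ is defined. A finite mean is thus enough to define $c_1,c_2,\ldots$ up to and including the first nonzero term.

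\begin{theorem}\label{thm:main}
Let $X$ be almost surely positive with finite mean. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] All $c_j$ vanish. Then $\E(e^{tX})<\infty$ for $t<(1-G)/(2\mu)$, $\Phi\equiv0$, and $b_n=0$ for every $n\geqslant2$.
\item[(ii)] There is a first index $k\geqslant1$ with $c_k\neq0$. Then
\[
\lim_{n\to\infty}n^kb_n=\frac{(-1)^kc_k}{2\mu^{k+1}}\in[-\infty,\infty]\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) All moments $\mu_j=\E(X^j)$ are finite. From $c_j=0$ and \eqref{eq:min},
\[
2(1-G)\mu_{j+1}\leqslant(1-G)\E(S^{j+1})\leqslant4\sum_{i=0}^{j-1}\binom{j-1}{i}\mu_{i+1}\mu_{j-i},\qquad j\geqslant1.
\]
Let $A=2\mu/(1-G)$. We claim that $\mu_{j+1}\leqslant\mu\,j!\,A^j$. This is true for $j=0$. If it is true below $j$, each of the $j$ terms of the sum is at most $\mu^2(j-1)!A^{j-1}$, which gives the claim for $j$.

It follows that $\E(e^{tX})<\infty$ for $t<1/A$, so $\Phi$ is holomorphic in the half-plane $\operatorname{Re}s>-1/A$. As $\Phi(0)=0$ and $\Phi^{(j)}(0)=(-1)^jc_j=0$, we get $\Phi\equiv0$. Lemma \ref{lem:laplace} gives $b_n=0$.

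(ii) Here $\E(X^k)<\infty$, so $WS^j$ is integrable with mean zero for $0\leqslant j<k$. Taylor's formula reads
\[
e^{-y}=\sum_{j<k}\frac{(-y)^j}{j!}+\frac{(-y)^k}{k!}\psi(y),\qquad
\psi(y)=k\int_0^1(1-v)^{k-1}e^{-vy}\dd v,
\]
and $\psi(y)\uparrow1$ as $y\downarrow0$. Applying monotone convergence separately to the two terms of $W$, we obtain
\begin{equation}\label{eq:local}
\frac{k!\,\Phi(s)}{(-s)^k}=\E[WS^k\psi(sS)]\longrightarrow c_k,\qquad s\downarrow0 .
\end{equation}
This includes the case $c_k=+\infty$.

Fix $\delta>0$. Log-convexity gives $\Lap(s)\leqslant\Lap(\delta)^{s/\delta}$ on $[0,\delta]$, and $\Lap^{n-2}(y/n)\to e^{-\mu y}$. The substitution $s=y/n$ and dominated convergence yield
\[
n^{k+1}\int_0^\delta\frac{s^k}{k!}\Lap^{n-2}(s)\dd s\longrightarrow\frac1{\mu^{k+1}} .
\]
On the other hand, $\int_\delta^\infty|\Phi|\Lap^{n-2}\leqslant\Lap^{n-2}(\delta)$ decays geometrically. By Lemma \ref{lem:laplace}, the lower and upper limits of $2\mu^{k+1}(-n)^kb_n$ lie between the infimum and the supremum over $(0,\delta]$ of the left side of \eqref{eq:local}. Let $\delta\downarrow0$.
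\end{proof}

In case (ii) we call $k$ the \emph{order} of the bias and $Z=\{n\geqslant2:b_n=0\}$ its \emph{zero set}.

\begin{corollary}\label{cor:main}
Let $X$ be positive with finite mean, and suppose that $b_n\neq0$ for at least one $n$. Then $Z$ is finite, $b_n$ is eventually of one sign, and $|b_n|\geqslant cn^{-k}$ for some $c>0$ and all large $n$.
\end{corollary}

\begin{remark}
Lemma \ref{lem:laplace} exhibits $b_n/n$ as a moment sequence. M\"untz's theorem therefore shows that $b_n\equiv0$ if $b_n$ vanishes on a set with $\sum1/n=\infty$. Theorem \ref{thm:main} needs only an infinite set, however sparse.

For $k=1$ and finite variance, the limit in (ii) is the classical first-order bias of a ratio estimator. If $\E(X^2)=\infty$, then $c_1=+\infty$ and $nb_n\to-\infty$. The downward bias discussed by \cite{FTC} for infinite variance thus holds for large $n$ with no regularity assumption on the tail.
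\end{remark}

We next identify case (i) among gamma mixtures. The number of components may be infinite and the rates may differ.

\begin{theorem}\label{thm:rigid}
Let $X$ have finite mean and be a mixture of gamma laws whose rates are bounded above. If $b_n=0$ for infinitely many $n$, then $X$ has a gamma distribution.
\end{theorem}
\begin{proof}
Rescale so that all rates are at most $1$. Expanding $e^{qx}$ gives the classical negative binomial representation \citep{RP}
\begin{equation}\label{eq:nb}
\mathrm{Gamma}(a,1-q)=\mathrm{GM}\Big((1-q)^a\sum_{l\geqslant0}\omega_l(a)q^l\delta_{a+l}\Big),\qquad0\leqslant q<1 .
\end{equation}
Hence $X\sim\mathrm{GM}(\nu)$ for some $\nu$. Define $a$ by $g(a)=G$. Theorem \ref{thm:main} gives $\Phi\equiv0$, so $P_a(\nu,\nu)\equiv0$. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:star}
\iint_{\alpha+\beta\in D}K_a(\alpha,\beta)\,\nu(\mathrm d\alpha)\,\nu(\mathrm d\beta)=0
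\quad\text{for every bounded Borel set }D.
\end{equation}

Let $a_0\geqslant0$ be the infimum of the support of $\nu$. As $(\alpha,\beta)\to(a_0,a_0)$, we have $\rho(\alpha,\beta)\to g(a_0)$. For $a_0=0$ this follows from $\rho(\alpha,\beta)\geqslant\E(2B-1)^2\geqslant1-\alpha-\beta$. If $a_0\neq a$, the integrand in \eqref{eq:star} has a strict constant sign when $D=[2a_0,2a_0+\varepsilon)$ and $\varepsilon$ is small, which is impossible. Thus $a_0=a$.

At $(a,a)$ the function $K_a$ vanishes and both of its partial derivatives equal $\kappa_a'(a)<0$. So there is $\varepsilon\in(0,1)$ such that $K_a<0$ when $\alpha,\beta\geqslant a$ and $2a<\alpha+\beta<2a+2\varepsilon$. By \eqref{eq:star}, $\nu$ gives no mass to $(a,a+\varepsilon)$. Consequently $p=\nu(\{a\})>0$.

Put $q=\nu(\{a+1\})/(pa)$ and $\nu'=p\sum_{l\geqslant0}\omega_lq^l\delta_{a+l}$. This locally finite measure satisfies \eqref{eq:star}, by Lemma \ref{lem:kernel}(a). The difference $\sigma=\nu-\nu'$ has no mass at $a$ or $a+1$. Suppose that $\sigma\neq0$, and let $t$ be the smallest point of its support. For a Borel set $D\subset[t,t+\varepsilon)$, subtracting the two versions of \eqref{eq:star} gives
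\[
0=\iint_{\alpha+\beta\in a+D}K_a(\alpha,\beta)\,\sigma(\mathrm d\alpha)\,(\nu+\nu')(\mathrm d\beta)=2p\int_D\kappa_a\dd\sigma .
\]
Indeed, $\alpha\geqslant t$ forces $\beta<a+\varepsilon$, hence $\beta=a$. Since $\kappa_a$ vanishes only at $a$ and $a+1$, we conclude that $\sigma=0$ on $[t,t+\varepsilon)$. This contradicts the choice of $t$.

Therefore $\nu=\nu'$. As $\nu$ has mass one, $q<1$ and $p=(1-q)^a$. By \eqref{eq:nb}, $X$ has a gamma distribution.
\end{proof}

\section{The Gini coefficient estimator can be unbiased for gamma mixtures}\label{sec:construct}

In this section we show that every zero set and every order allowed by Corollary \ref{cor:main} occurs. The idea is to truncate the series \eqref{eq:nb}, whose bias is identically zero, and then adjust the remaining weights and shapes.

Fix $m\geqslant2$ and a compact interval $I\subset(0,\infty)$ with left endpoint $\alpha_*$. Constants $C$ depend only on $m$, $I$ and the number of derivatives involved. For a signed measure $\sigma$ supported on at most $2m+1$ points of $I$, set
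\[
\|\sigma\|=\max_{0\leqslant j\leqslant2m}\Big|\int\alpha^j\,\sigma(\mathrm d\alpha)\Big| .
\]
Replacing a smooth $f$ by its Newton interpolation polynomial at these points gives
\begin{equation}\label{eq:newton}
\Big|\int f\dd\sigma\Big|\leqslant C\|f\|_{C^{2m}(I)}\|\sigma\| .
\end{equation}
No separation of the points is needed, because divided differences are bounded by derivatives.

For a nonzero finite positive measure $\nu$ on $I$, let $\bar\nu=\nu/\nu(I)$. Let $M(\tau)$ be the mean of the probability measure proportional to $e^{-\alpha\tau}\nu(\mathrm d\alpha)$, and put
\[
\eta_\nu(\tau)=\int_0^1M(\theta\tau)\dd\theta,\qquad\text{so that}\qquad \ell_{\bar\nu}(\tau)=e^{-\tau\eta_\nu(\tau)} .
\]
The derivatives of $M$ are, up to sign, cumulants of a law on $I$. Hence $\eta_\nu\geqslant\alpha_*$, and each derivative of $\eta_\nu$ is bounded uniformly in $\nu$ and $\tau\geqslant0$. For $0\leqslant z\leqslant1/2$, define
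\[
(T_\nu f)(z)=\frac12\int_0^\infty f(zy)\,e^{-(1-2z)y\,\eta_\nu(zy)}\dd y,\qquad
|f|_r=\max_{j\leqslant r}\sup_{\tau\geqslant0}e^{\alpha_*\tau}|f^{(j)}(\tau)| .
\]
The $z$-derivatives of the integrand up to order $r$ are bounded by
\begin{equation}\label{eq:dom}
C\,|f|_r\,(1+y)^{2r}e^{-\alpha_*y/2}.
\end{equation}
So $F_{\nu,a}=T_\nu P_a(\bar\nu,\bar\nu)$ is smooth on $[0,1/2]$. For finitely supported $\nu$, it depends continuously on the weights and atoms in every $C^r$ norm. Substituting $\tau=y/n$ in \eqref{eq:mix}, we find that, for $X\sim\mathrm{GM}(\bar\nu)$,
\begin{equation}\label{eq:F}
F_{\nu,a}(1/n)=\E(\widehat G_n)-g(a),\qquad F_{\nu,a}(0)=G-g(a).
\end{equation}
Finally, for real $q$ let
\[
\nu^*_{a,q}=\sum_{l=0}^m\omega_l(a)q^l\delta_{a+l},\qquad
(\Lambda_a\sigma)(z)=\int\frac{\kappa_a(\alpha)}{a+(\alpha-a)z}\,\sigma(\mathrm d\alpha).
\]

\begin{lemma}\label{lem:lin}
Consider a sequence of triples $(\nu,a,q)$, where $\nu$ is a positive measure supported on at most $m$ points of $I$, $[a,a+m]\subset I$ and $q\in\mathbb R$. Suppose that $a\to a_\infty$, $q\to0$ and $\nu\to\delta_{a_\infty}$ weakly. Put $\sigma=\nu-\nu^*_{a,q}$. Then, for every $r$,
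\[
F_{\nu,a}=\Lambda_a\sigma+o(\|\sigma\|)\quad\text{in }C^r[0,1/2].
\]
\end{lemma}
\begin{proof}
Write $\nu^*=\nu^*_{a,q}$. One of the $m+1$ disjoint intervals $(a+l-1/2,a+l+1/2)$, $0\leqslant l\leqslant m$, contains no atom of $\nu$. Applying \eqref{eq:newton} to a bump function on that interval gives $|q|^m\leqslant C\|\sigma\|$ once $|q|\leqslant1$. By Lemma \ref{lem:kernel}(a), the coefficients of $q^0,\ldots,q^m$ in $P_a(\nu^*,\nu^*)$ vanish. Hence
\[
|P_a(\nu^*,\nu^*)|_r\leqslant C|q|^{m+1}=o(\|\sigma\|).
\]
Using \eqref{eq:newton} in each variable gives $|P_a(\sigma,\sigma')|_r\leqslant C\|\sigma\|\|\sigma'\|$ for $\sigma'$ supported on at most $2m+1$ points of $I$. Also $\|\sigma\|\to0$, $\|\nu^*-\delta_a\|\to0$ and $\nu(I)\to1$. The identity
\[
P_a(\nu,\nu)=2P_a(\sigma,\delta_a)+2P_a(\sigma,\nu^*-\delta_a)+P_a(\sigma,\sigma)+P_a(\nu^*,\nu^*)
\]
now shows that $|P_a(\bar\nu,\bar\nu)-2P_a(\sigma,\delta_a)|_r=o(\|\sigma\|)$.

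Next, $\eta_{\delta_a}\equiv a$, and $\eta_\nu-a\to0$ with all derivatives, uniformly on bounded sets. Split the integral defining $T_\nu$ at a large fixed $y$ and bound the tail by \eqref{eq:dom}. This shows that $T_\nu-T_{\delta_a}\to0$ in the operator norm from $|\cdot|_r$ to $C^r[0,1/2]$, while both operators stay bounded. Thus
\[
F_{\nu,a}=2T_{\delta_a}P_a(\sigma,\delta_a)+o(\|\sigma\|).
\]
The main term equals $\Lambda_a\sigma$, because $\int_0^\infty e^{-(\alpha+a)zy-(1-2z)ay}\dd y=1/[a+(\alpha-a)z]$.
\end{proof}

\begin{theorem}\label{thm:construct}
Let $m\geqslant2$ and $\gamma=g(a)\in(0,1)$. Let $Q$ be a nonzero real polynomial with $Q(0)=0$ and $\deg Q\leqslant2m-3$. Then there are an $m$-component mixture with Gini coefficient $\gamma$ and a continuous function $h:[0,1/2]\to(0,\infty)$ such that
\[
b_n=h(1/n)\,Q(1/n)\qquad\text{for all }n\geqslant2 .
\]
If instead $\deg Q=2m-2$, the same holds for at least one of $Q$ and $-Q$. In both cases the shapes can be taken arbitrarily close to $a,a+1,\ldots,a+m-1$, with the first weight arbitrarily close to $1$.
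\end{theorem}
\begin{proof}
\emph{Step 1: a family of mixtures.} Take $I=[a/2,a+m]$ and write $\kappa=\kappa_a$. For $\xi=(u_2,\ldots,u_{m-1},v_0,\ldots,v_{m-1})\in\mathbb R^{2m-2}$, set $u_0=u_1=0$ and
\[
\nu_{q,\xi}=\sum_{l=0}^{m-1}\omega_l\,(q^l+q^mu_l)\,\delta_{a+l+q^{m-l}v_l}.
\]
For bounded $\xi$ and small $q>0$, this is a positive measure with $m$ atoms in $I$. Let $\sigma=\nu_{q,\xi}-\nu^*_{a,q}$. Taylor's formula gives
\[
q^{-m}\int f\dd\sigma=\sum_{l=0}^{m-1}\omega_l\big[u_lf(a+l)+v_lf'(a+l)\big]-\omega_mf(a+m)+O\big(q\|f\|_{C^2(I)}\big).
\]
In particular, $\|\sigma\|=O(q^m)$. Apply this formula to the integrand of $\Lambda_a$ and to its $z$-derivatives. By Lemma \ref{lem:lin},
\begin{equation}\label{eq:limit}
q^{-m}F_{\nu_{q,\xi},a}\longrightarrow H_\xi\quad\text{in }C^{2m}[0,1/2]\text{ as }q\downarrow0,
\end{equation}
uniformly for bounded $\xi$, where
\begin{align*}
H_\xi(z)={}&\frac{v_0\kappa'(a)}{a}+\frac{av_1\kappa'(a+1)}{a+z}-\frac{\omega_m\kappa(a+m)}{a+mz}\\
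&+\sum_{l=2}^{m-1}\omega_l\left[\frac{u_l\kappa(a+l)+v_l\kappa'(a+l)}{a+lz}-\frac{v_l\kappa(a+l)\,z}{(a+lz)^2}\right].
\end{align*}

\emph{Step 2: the possible limits.} Put
\[
\Delta_0(z)=(a+z)\prod_{l=2}^{m-1}(a+lz)^2,\qquad\Delta(z)=(a+mz)\Delta_0(z).
\]
By Lemma \ref{lem:kernel}(b), $\kappa'(a)$ and $\kappa'(a+1)$ are nonzero, and $\kappa(a+l)>0$ for $l\geqslant2$. So $v_0$ sets the constant term of the partial fraction expansion of $H_\xi$, $v_1$ sets the residue at $-a$, and $(v_l,u_l)$ set the two coefficients at $-a/l$. Only the residue at $-a/m$ is fixed. Hence $\xi\mapsto H_\xi$ is an affine bijection onto the set of functions $R/\Delta$, where $R$ is a real polynomial with
\begin{equation}\label{eq:R}
\deg R\leqslant2m-2,\qquad R(-a/m)=-\omega_m\kappa(a+m)\Delta_0(-a/m).
\end{equation}
The prescribed value of $R(-a/m)$ is negative.

Let $z_1,\ldots,z_d$ be the zeros of $Q$ in $[0,1/2]$, listed with multiplicity, and let $\Pi(z)=\prod_i(z-z_i)$. Then $Q/\Pi$ has a constant sign $\epsilon$ on $[0,1/2]$. The polynomials $\epsilon\Pi(z)$ and $\epsilon\Pi(z)(z+a/(2m))$ have opposite signs at $-a/m$. If $d\leqslant2m-3$, a positive multiple $R$ of one of them satisfies \eqref{eq:R}. If $d=2m-2$, a negative multiple $R$ of $\Pi$ satisfies \eqref{eq:R}, and we replace $Q$ by $-Q$ if necessary so that $\epsilon=-1$. In all cases $R/\Pi$ has the strict sign $\epsilon$ on $[0,1/2]$.

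\emph{Step 3: making the zeros exact.} For a polynomial $U$ of degree less than $d$, Step 2 provides $\xi(U)$, affine in $U$, with
\[
H_{\xi(U)}=R/\Delta+U/\Delta_0 .
\]
Let $\mathcal Hf$ denote the Hermite interpolation polynomial of $\Delta_0f$ at $z_1,\ldots,z_d$, of degree less than $d$. Then $\mathcal HH_{\xi(U)}=U$. By \eqref{eq:limit}, the continuous maps
\[
U\longmapsto U-\mathcal H\big(q^{-m}F_{\nu_{q,\xi(U)},a}\big)
\]
tend to zero uniformly on the closed unit ball of this $d$-dimensional space. For small $q$, Brouwer's theorem gives a fixed point $U_q$, and $U_q\to0$.

The corresponding function $F=F_{\nu_{q,\xi(U_q)},a}$ vanishes at $z_1,\ldots,z_d$, with multiplicities. Thus $F/\Pi$ is the divided difference $F[z_1,\ldots,z_d,z]$, which is continuous in $z$. Divided differences of order $d$ are bounded by the $C^d$ norm, so \eqref{eq:limit} gives
\[
q^{-m}F/\Pi\longrightarrow R/(\Pi\Delta)\quad\text{uniformly on }[0,1/2].
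\]
For small $q$, the function $h=(F/\Pi)/(Q/\Pi)$ is therefore continuous and positive, and $F=hQ$. Since $Q(0)=0$, \eqref{eq:F} gives first $G=\gamma$ and then $b_n=h(1/n)Q(1/n)$.
\end{proof}

\begin{corollary}\label{cor:construct}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k\geqslant1$, $Z\subset\{2,3,\ldots\}$ and $k+\#Z\leqslant2m-2$, then some $m$-component mixture with $G=\gamma$ has bias of order $k$ with zero set $Z$.
\item[(b)] A sequence in $\{-1,0,1\}$ equals $(\operatorname{sign}b_n)_{n\geqslant2}$ for some positive population with finite mean if and only if it is identically zero, eventually $1$, or eventually $-1$. Each such sequence is realized by a finite common-rate gamma mixture with $G=\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $Q(z)=\pm z^k\prod_{n\in Z}(z-1/n)$. All moments of the mixture are finite, so its order is determined by the decay of $b_n$.

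Necessity in (b) is Corollary \ref{cor:main}. A gamma law realizes the zero sequence. Suppose that $\epsilon_n$ is eventually equal to $\epsilon=\pm1$, and form $(\epsilon'_n)$ by replacing its zeros by $1$. Choose $t_n\in(1/(n+1),1/n)$. The polynomial
\[
Q(z)=\epsilon z\prod_{\epsilon_n=0}(z-1/n)^2\prod_{\epsilon'_n\neq\epsilon'_{n+1}}(t_n-z)
\]
satisfies $\operatorname{sign}Q(1/n)=\epsilon_n$ for all $n$. Apply Theorem \ref{thm:construct} with $m$ large.
\end{proof}

\section{The number of components limits the zeros of the bias}\label{sec:upper}

We use Descartes' rule of signs for exponential sums \citep[Part V, Chapter 1]{PS}. It states that a nonzero sum $\sum_jd_je^{-\beta_j\tau}$, with real $d_j$ and increasing $\beta_j$, has at most as many real zeros, counted with multiplicity, as $(d_j)$ has sign changes.

\begin{theorem}\label{thm:upper}
Every $m$-component mixture with $m\geqslant2$ falls under case (ii) of Theorem \ref{thm:main}. Its order $k$ and zero set $Z$ satisfy the following.
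\begin{enumerate}
\item[(a)] $k+\#Z\leqslant m(m+1)/2-1$. If $m\in\{2,3\}$, then $k+\#Z\leqslant2m-2$.
\item[(b)] For every $m$ and every compact interval $I_0\subset(0,\infty)$, there is $\varepsilon_0>0$ such that $k+\#Z\leqslant2m-2$ whenever the shape distribution $\nu$ is supported in $I_0$ and has variance less than $\varepsilon_0$.
\end{enumerate}
The value $2m-2$ is attained in (a), and it is attained in (b) if $I_0$ has length greater than $m-1$.
\end{theorem}
\begin{proof}
Attainment follows from Theorem \ref{thm:construct}.

(a) Let $\alpha_1<\dots<\alpha_m$ be the shapes and $\pi_i$ the weights. Put $\rho_{ij}=\rho(\alpha_i,\alpha_j)$ and define $a$ by $g(a)=G$. Then
\[
P(\tau)=P_a(\nu,\nu)(\tau)=\sum_{i,j}\pi_i\pi_j(\alpha_i+\alpha_j)(\rho_{ij}-G)e^{-(\alpha_i+\alpha_j)\tau}.
\]
Since $\rho_{11}>\rho_{mm}$, the two extreme coefficients cannot both vanish. So $\Phi\not\equiv0$ and case (ii) holds. By Proposition \ref{prop:mix}, $P$ has a zero of multiplicity $k$ at $0$.

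We claim that $P$ changes sign at least $\#Z$ times on $(0,\infty)$. Suppose that it changes sign only at $\tau_1,\ldots,\tau_j$, with $j<\#Z$. Using $j+1$ elements $n$ of $Z$, form a nonzero polynomial $p(x)=\sum d_nx^{n-2}$ that vanishes at each $\ell_\nu(\tau_i)$. By Descartes' rule these zeros are simple, and $p$ has no other positive zero. As $\ell_\nu$ is strictly decreasing, $P(\tau)p(\ell_\nu(\tau))$ has one sign and is not identically zero. But its integral vanishes by \eqref{eq:mix}. This contradiction proves the claim.

Hence $k+\#Z$ is at most the number $V$ of sign changes in the coefficients of $P$. There are at most $m(m+1)/2$ exponents, which proves the first bound and the case $m=2$.

For $m=3$ we must exclude $V=5$. In that case there are six distinct exponents, and since $\rho_{11}>\rho_{33}$ the signs are $+,-,+,-,+,-$. The first, second and fifth exponents are $2\alpha_1$, $\alpha_1+\alpha_2$ and $\alpha_2+\alpha_3$. Thus $\rho_{12}<G<\rho_{11}$ and $G<\rho_{23}$. Lemma \ref{lem:kernel}(b), applied to $\kappa_{\alpha_1}$, gives $\alpha_2-\alpha_1<1$. Applied to $\kappa_{\alpha_2}$, it gives $\rho_{22}<\rho_{12}$; hence $\rho_{22}<G<\rho_{23}$, and so $\alpha_3-\alpha_2>1$. Therefore $2\alpha_2<\alpha_1+\alpha_3$. The third coefficient then has the sign of $\rho_{22}-G$, which is negative, a contradiction.

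(b) Otherwise there is a sequence of such measures $\nu$ with variances tending to zero and $k+\#Z\geqslant2m-1$. We pass to subsequences freely. We may assume that $\nu\to\delta_{a_\infty}$, and then $a=g^{-1}(G)\to a_\infty$. Choose $I$ containing $I_0$ and all the intervals $[a,a+m]$.

The function
\[
q\longmapsto\frac{\sum_{l=0}^ml\,\omega_l(a)q^l}{\sum_{l=0}^m\omega_l(a)q^l}
\]
vanishes at $0$ and has derivative $a$ there. By the implicit function theorem it takes the value $\mu-a$ at some real $q\to0$. Multiply $\nu$ by a constant, tending to $1$, so that it has the same mass as $\nu^*_{a,q}$. Then $\sigma=\nu-\nu^*_{a,q}$ annihilates affine functions. It is nonzero because $\nu$ has $m$ atoms, whereas $\nu^*_{a,q}$ has $1$ or $m+1$.

We next show that
\begin{equation}\label{eq:coercive}
\|\sigma\|\leqslant C\|\Lambda_a\sigma\|_{C^{2m}},\qquad\|\Lambda_a\sigma\|_{C^{2m+1}}\leqslant C\|\sigma\| .
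\end{equation}
The second bound follows from \eqref{eq:newton}. By Lemma \ref{lem:kernel}(b), the quotient $(\alpha-a)(\alpha-a-1)/\kappa_a(\alpha)$ extends to a smooth function of $(a,\alpha)$. Polynomial division therefore writes each $\alpha^j$, $j\leqslant2m$, as an affine function plus $\kappa_af_j$, with $\|f_j\|_{C^{2m}(I)}\leqslant C$. Applying \eqref{eq:newton} to the measure $\kappa_a\sigma$ gives $\|\sigma\|\leqslant C\|\kappa_a\sigma\|$. Finally,
\[
(\Lambda_a\sigma)^{(j)}(0)=\frac{(-1)^jj!}{a^{j+1}}\int(\alpha-a)^j\kappa_a(\alpha)\,\sigma(\mathrm d\alpha),
\]
so $\|\kappa_a\sigma\|\leqslant C\|\Lambda_a\sigma\|_{C^{2m}}$. This proves \eqref{eq:coercive}.

By \eqref{eq:coercive} and the Arzel\`a--Ascoli theorem, we may assume that $\Lambda_a\sigma/\|\sigma\|\to H$ in $C^{2m}[0,1/2]$, with $H\not\equiv0$. Lemma \ref{lem:lin} gives $F_{\nu,a}/\|\sigma\|\to H$ in the same norm.

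Since $\kappa_a(a)=\kappa_a(a+1)=0$, the measure $\kappa_a\sigma$ is supported on $2m-1$ points $\beta_i\in I$, which we may assume to converge. The product of $\Lambda_a\sigma$ with $\prod_i[a+(\beta_i-a)z]$ is a polynomial of degree at most $2m-2$. Let $D(z)$ be the limit of $\prod_i[a+(\beta_i-a)z]$; it is positive on $[0,1/2]$. Then $DH$ is a nonzero polynomial of some degree $d\leqslant2m-2$.

Far enough along the sequence, $(DF_{\nu,a})^{(d)}$ has no zero in $[0,1/2]$. By Rolle's theorem, $F_{\nu,a}$ has at most $2m-2$ zeros there, counted with multiplicity. However, by \eqref{eq:F} and Theorem \ref{thm:main}, it vanishes to order $k$ at $0$ and vanishes at $1/n$ for each $n\in Z$. This contradicts $k+\#Z\geqslant2m-1$.
\end{proof}

\section{Illustrative example}\label{sec:example}

Both extremal cases for $m=2$ can be checked by hand. Take $\nu=(1-p)\delta_1+p\delta_3$ with $0<p<1$. Since $\rho(1,1)=1/2$, $\rho(1,3)=9/16$ and $\rho(3,3)=5/16$,
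\[
G=\frac{8+20p-13p^2}{16(1+2p)},\qquad
\E(\widehat G_2)=\frac{8+2p-5p^2}{16},\qquad
b_2=\frac{p(1-p)(5p-1)}{8(1+2p)} .
\]
Thus the population $\frac45\mathrm{Gamma}(1,1)+\frac15\mathrm{Gamma}(3,1)$ has
\[
\E(\widehat G_2)=G=\frac{41}{80},
\]
although its shapes differ. By Theorem \ref{thm:upper}(a), it has $Z=\{2\}$ and $k=1$.

For general $p$, take $g(a)=G$ and put $x=e^{-2\tau}$. Then
\[
P(\tau)=\frac{p(1-p)}{8(1+2p)}\,x(1-x)\big[(1-p)(13p-4)+3p(13p+3)x\big].
\]
The bracket increases with $x$ and equals $26p^2+26p-4$ at $x=1$. This value is zero at $p_0=(\sqrt{273}-13)/26\approx0.1355$, where the bias has exact order $n^{-2}$. By \eqref{eq:mix}, the bias is negative for every $n$ when $p\leqslant p_0$, and positive for every $n$ when $p\geqslant4/13$. By continuity, each sample size has a weight in $(p_0,4/13)$ that makes the estimator exactly unbiased.

\section{Concluding remarks}\label{sec:end}

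We have shown that, for a positive population with finite mean, a Gini bias that is not identically zero vanishes at finitely many sample sizes and decays at most polynomially. Finite common-rate gamma mixtures realize every finite zero set, every integer order and every eventually constant nonzero sign sequence. In particular, the exponent in the lower bound must depend on the population, and the positive bias seen in the simulations of \cite{VSa} is one of many possible patterns.

One quantitative question is left open. For $m\geqslant4$ and unrestricted weights and shapes, we have proved only that the largest value of $k+\#Z$ lies between $2m-2$ and $m(m+1)/2-1$.

\end{document}
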